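\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{\bf Example}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\varepsilon}
\def\one{\mathbf{1}}
\allowdisplaybreaks[1]

\begin{document}

\title[The restless Mittag-Leffler queue]{The queue length distribution of the restless Mittag-Leffler queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mittag-Leffler queues, fractional Poisson process, autonomous service, state probabilities, stick-breaking, Dirichlet means, phase transition}
\subjclass[2020]{Primary: 60K25, Secondary: 60G22, 60G50, 60F05}

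\begin{abstract}
We consider the queue of Butt, Georgiou and Scalas whose arrivals and service completions are the events of two independent fractional Poisson processes, with indices $\alpha,\beta\in(0,1)$ and scalings $\lambda,\mu$. For the initially empty queue we find the distribution of the queue length $L(t)$ at every time, in terms of a stick-breaking sequence with parameter $\alpha$. From it we obtain the limit law of $t^{-\alpha}L(t)$, the limiting probability of an empty queue, and the decay of $\P\{L(t)=k\}$ for each fixed $k\ge1$. When $\alpha=\beta>2/3$ this decay has a phase transition in the load $\rho=(\lambda/\mu)^\alpha$ at $\rho_c=-\sin(3\pi\alpha)/\sin(2\pi\alpha)$. The rate is $t^{-\alpha}$ above $\rho_c$ and $t^{-\alpha}\log t$ at $\rho_c$, while below $\rho_c$ the exponent is smaller and depends explicitly on the load.
\end{abstract}
\maketitle

\section{Introduction}

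A basic problem about any queue is to find the probability that it holds $k$ customers at time $t$. For the M/M/1 queue the answer is classical \cite{Bailey}, and its behaviour for large $t$ changes when the load $\rho$ crosses $1$. The answer is also known for the fractional M/M/1 queue of Cahoy, Polito and Phoha \cite{CPP}, which is the Markovian queue run on a single random clock.

Butt, Georgiou and Scalas \cite{BGS} introduced a heavy-tailed queue with two clocks. Customers arrive at the events of one fractional Poisson process, and each event of a second, independent one removes a customer if there is any. They proved a functional limit theorem for its length. For equal indices the limit is the reflected difference of two independent inverse stable subordinators. Ascione and Caputo \cite{AC} named this queue \emph{restless}, because the service clock keeps running when nobody is present, and compared its scaling limits with those of four other models. Georgiou, Scalas and Vysotsky \cite{GSV} added priority classes. They also showed that the queue empties infinitely often whenever the arrival index $\alpha$ is at most the service index $\beta$, whatever the two scalings are.

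To our knowledge the distribution of this queue has not been computed, either at a finite time or in the scaling limit with equal indices. The difficulty is that the queue does not regenerate when it empties, since the arrival clock then has a positive age. The result of \cite{GSV} also raises a question. For equal indices, the load does not decide whether the queue empties. Does it decide how likely the queue is to be empty or short, and is there a critical load at all?

In this article we compute the distribution and answer this question, for the initially empty queue and all $\alpha,\beta\in(0,1)$. For equal indices the probability of an empty queue has a limit in $(0,1/2]$ at every load. The probability of any other fixed state tends to zero. Its rate of decay exhibits a critical load exactly when $\alpha>2/3$, and this load equals $1$ only for $\alpha=4/5$.

Several ingredients are classical. The restless server is a ``server of walking type'', and the separation of its idle work from its useful work comes from the theory of vacation queues \cite{GI,Doshi,KS}. We pass from sojourn times to queue lengths by the transient distributional Little's law \cite{BM}. Our representation rests on Spitzer's identity \cite{Spitzer}. It is modelled on the stick-breaking description of convex minorants due to Pitman and Uribe Bravo \cite{PUB} for L\'evy processes, and to Abramson and Pitman \cite{AP} for random walks. Wiener--Hopf methods were applied to first passage times of subdiffusive processes in \cite{CLP}, and Dirichlet means built from ratios of stable variables are studied in \cite{James}. The observation that starts our analysis is that the stick-breaking description survives for fractional Poisson input, seen from an arrival, although this input has dependent increments. The pieces remain independent copies of the input, and the stick-breaking parameter changes from $1$ to $\alpha$.

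\subsection{Structure of the article:} Section \ref{sec:prelim} defines the model and lists the known facts that we use. All theorems are stated in Section \ref{sec:results}. The formula at a fixed time is proved in Section \ref{sec:exact}, the limit law in Section \ref{sec:limit}, and the phase transition in Section \ref{sec:local}. Appendix \ref{sec:A} contains the vacation argument in the form that we need.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model}
Throughout, $\alpha,\beta\in(0,1)$ and $\lambda,\mu>0$. The Mittag-Leffler distribution with index $\alpha$ and scaling $\lambda$ has Laplace transform $(1+(s/\lambda)^\alpha)^{-1}$. The arrival process $N$ is the renewal process with this inter-event distribution, and its events are $A_1<A_2<\cdots$. The service clock $N_d$ is an independent renewal process of the same kind, with index $\beta$ and scaling $\mu$. Both start afresh at time $0$. The queue length is
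\[
L(t)=N(t)-N_d(t)-\inf_{0\le s\le t}\{N(s)-N_d(s)\}.
\]
This is Model 3 of \cite{BGS}, where the indices are called $\alpha_1,\alpha_2$. Serve the customers in order of arrival. The departure time $D_n$ of customer $n$ is then the first event of $N_d$ strictly after $\max\{A_n,D_{n-1}\}$, with $D_0=0$, and $L(t)=\#\{n:A_n\le t<D_n\}$.

Let $S_n=\eta_1+\dots+\eta_n$, where the $\eta_i$ are i.i.d.\ with the inter-event law of $N_d$. Let $R(m)$ be the time from $m$ to the next event in a further copy of $N_d$. We take $N$, $(\eta_i)$ and $R$ independent, and put
\[
M_n=\max_{1\le j\le n}(A_j-S_{j-1}),\qquad U_n=M_n-(A_n-S_{n-1}).
\]

\begin{lemma}\label{lem:stacks}
The sequences $(A_n,D_n-A_n)_{n\ge1}$ and $(A_n,U_n+R(M_n))_{n\ge1}$ have the same distribution.
\end{lemma}

The proof is in Appendix \ref{sec:A}. We also need the work brought in up to time $y$, and its excess over $y$:
\[
W(y)=S_{N(y)},\qquad \xi(y)=W(y)-y .
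\]

\subsection{Mittag-Leffler renewal processes}
We write $\sigma_\alpha$ for a positive stable variable with $\E e^{-s\sigma_\alpha}=e^{-s^\alpha}$. Then $Y_\alpha=\sigma_\alpha^{-\alpha}$ has the law of the inverse stable subordinator at time $1$. We write $B_\alpha$ for a Beta$(\alpha,1-\alpha)$ variable and $\gamma_c$ for a Gamma variable of shape $c$ and rate $1$. Primes denote independent copies, $x^\pm=\max\{\pm x,0\}$, and $\Rightarrow$ is convergence in distribution.

Let $p_k(t)=\P\{N(t)=k\}$, and let $u$ and $v$ be the renewal densities of $N$ and $N_d$. Taking Laplace transforms gives
\be\label{eq:basic}
\int_0^\infty e^{-st}p_k(t)\,dt=\frac{\lambda^{\alpha k}s^{\alpha-1}}{(\lambda^\alpha+s^\alpha)^{k+1}},\quad
u(x)=\frac{\lambda^\alpha x^{\alpha-1}}{\Gamma(\alpha)},\quad
v(x)=\frac{\mu^\beta x^{\beta-1}}{\Gamma(\beta)}.
\ee
The variable $N(t)$ is Poisson with random mean $(\lambda t)^\alpha Y_\alpha$ \cite{MNV}. The density of $Y_\alpha$ is the entire function $\sum_{j\ge0}(-y)^j/(j!\,\Gamma(1-\alpha-\alpha j))$, which is bounded on $[0,\infty)$ \cite{MMP}. It therefore differs from its first two terms by $O(y^2)$ on the whole half-line. Integrating against the Poisson weights gives, for fixed $k$ and $t\to\infty$,
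\be\label{eq:pk}
p_k(t)=\frac{(\lambda t)^{-\alpha}}{\Gamma(1-\alpha)}-\frac{(k+1)(\lambda t)^{-2\alpha}}{\Gamma(1-2\alpha)}+O(t^{-3\alpha}),
\ee
where $1/\Gamma(0)=0$.

By the Dynkin--Lamperti theorem \cite[XIV.3]{Feller}, the time of the last event of $N$ in $[0,t]$, divided by $t$, converges in distribution to $B_\alpha$, and
\be\label{eq:DL}
R(m)/m\Rightarrow 1/B_\beta-1,\qquad m\to\infty .
\ee
Let $J(h)=\int_0^{h^+}\P\{\eta_1>x\}\,dx$, so that $J(h)\le Ch^{1-\beta}$ for $h\ge0$. A decomposition at the last event in $(m,m+h]$ gives $\P\{R(m)\le h\}=\int_0^hv(m+h-x)\P\{\eta_1>x\}\,dx$. Since $v$ decreases, $\Psi_h(m,w):=\P\{w+R(m)\le h\}$ satisfies
\be\label{eq:Psi}
v(m+h)J(h-w)\le\Psi_h(m,w)\le v(m)J(h-w),\qquad m,h>0,\ w\ge0 .
\ee
Finally, $(\sigma'_\alpha/\sigma_\alpha)^\alpha$ has Lamperti's density \cite{Lamperti,James}
\be\label{eq:Lamperti}
\frac{\sin\pi\alpha}{\pi\alpha}\,\frac1{y^2+2y\cos\pi\alpha+1},\qquad y>0 .
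\ee

\subsection{Stick-breaking}
Let $\omega_1,\omega_2,\dots$ be i.i.d.\ with $\P\{\omega_i\le x\}=x^\alpha$ on $[0,1]$, and put
\[
P_i=\omega_1\cdots\omega_{i-1}(1-\omega_i).
\]
Then $\sum_iP_i=1$ and $\E P_i^\alpha\le2^{1-i}$. If $\gamma_\alpha$ is independent of $(P_i)$ and $s>0$, then
\be\label{eq:PPP}
\{\gamma_\alpha P_i/s\}_{i\ge1}\ \text{ is a Poisson process with intensity }\ \alpha y^{-1}e^{-sy}\,dy;
\ee
see \cite[Chapter 9]{Kingman}. For i.i.d.\ $g_i\ge0$, independent of the rest, Campbell's formula gives the identity of Cifarelli and Regazzini \cite{CR},
\be\label{eq:CR}
\E\Big(1+\sum_iP_ig_i\Big)^{-\alpha}=\E e^{-\gamma_\alpha\sum_iP_ig_i}=e^{-\alpha\E\log(1+g_1)} .
\ee

\section{Results}\label{sec:results}

\subsection{The queue length at a fixed time}
Let $W_1,W_2,\dots$ be copies of $W$, with $(P_i)$, $R$ and all the $W_i$ independent. For $a>0$ define
\begin{gather*}
U(a)=\sum_{i\ge1}\big(W_i(aP_i)-aP_i\big)^+,\qquad M(a)=\sum_{i\ge1}\big(W_i(aP_i)-aP_i\big)^-,\\
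\Sigma(a)=U(a)+R(M(a)).
\end{gather*}
Only finitely many $W_i(aP_i)$ are non-zero, because $\P\{N(y)\ge1\}\le Cy^\alpha$ and $\sum_i\E P_i^\alpha<\infty$. The first theorem says that $\Sigma(a)$ is distributed as the sojourn time of a customer who arrives at time $a$.

\begin{theorem}[Exact distribution]\label{thm:exact}
For every measurable $F\ge0$,
\be\label{eq:Palm}
\E\sum_{n\ge1}F(A_n,D_n-A_n)=\int_0^\infty u(a)\,\E F(a,\Sigma(a))\,da .
\ee
For every $t>0$ and every integer $k\ge0$,
\be\label{eq:exact}
\P\{L(t)>k\}=\frac{\lambda^\alpha}{\Gamma(\alpha)}\int_0^ta^{\alpha-1}\,p_k(t-a)\,\P\{\Sigma(a)>t-a\}\,da .
\ee
\end{theorem}

\subsection{The limit law and the empty queue}
When $\alpha=\beta$ we call $\rho=(\lambda/\mu)^\alpha$ the \emph{load}. It equals $\E N(t)/\E N_d(t)$ for every $t>0$. Define
\be\label{eq:r}
r=\begin{cases}0,&\alpha<\beta,\\ \rho^{1/\alpha}\sigma'_\alpha/\sigma_\alpha,&\alpha=\beta,\\ \infty,&\alpha>\beta,\end{cases}
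\qquad\quad
\Xi=\sum_{i\ge1}P_i\Big(r_i+\frac{(1-r_i)^+}{B'_\beta}\Big).
\ee
Here the $r_i$ are copies of $r$, and $(P_i)$, $B'_\beta$ and all the $r_i$ are independent. In particular $\Xi=1/B'_\beta$ if $\alpha<\beta$, and $\Xi=\infty$ if $\alpha>\beta$. In all cases $\Xi>1$ almost surely.

\begin{theorem}[Limit law]\label{thm:limit}
Let $Y_\alpha$, $B_\alpha$ and $\Xi$ be independent. As $t\to\infty$,
\be\label{eq:limit}
\frac{L(t)}{t^\alpha}\Rightarrow\lambda^\alpha Y_\alpha\Big[\Big(1-\frac1{B_\alpha\Xi}\Big)^+\Big]^\alpha,
\ee
with convergence of all moments of positive order, and
\[
\P\{L(t)=0\}\longrightarrow\pi_0:=\P\{B_\alpha\Xi\le1\}.
\]
\end{theorem}

For $\alpha=\beta$, \eqref{eq:limit} identifies the one-dimensional distributions of the reflected process found in \cite{BGS}. For $\alpha<\beta$, the limit in \cite{BGS} is taken on the scale $t^\beta$ and is zero. Theorem \ref{thm:limit} shows that $L(t)$ is nevertheless not tight.

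\begin{corollary}\label{cor:empty}
If $\alpha>\beta$ then $\pi_0=0$, and if $\alpha<\beta$ then $\pi_0=\P\{B_\alpha\le B'_\beta\}$. If $\alpha=\beta$ then $0<\pi_0\le1/2$ and
\be\label{eq:pi0}
\pi_0=\frac{\sin^2\pi\alpha}{\pi^2}\int_0^1\!\!\int_0^1\frac{(xb)^{\alpha-1}}{((1-x)(1-b))^{\alpha}}\,
e^{-\alpha\E\log(r+(1-r)^+/b-x)}\,dx\,db ,
\ee
where $r^\alpha/\rho$ has density \eqref{eq:Lamperti}. Moreover, for $\alpha=\beta$ and fixed $\rho\in(0,1)$,
\be\label{eq:singular}
\lim_{\alpha\uparrow1}\pi_0=\frac{1-\rho}{2-\rho}.
\ee
\end{corollary}

At $\alpha=\beta=1$ the model is the M/M/1 queue, which is empty with limiting probability $1-\rho$. So the limits $t\to\infty$ and $\alpha\uparrow1$ do not commute.

\subsection{State probabilities and the critical load}
Put $\delta=\alpha\,\P\{r<1\}$. Integration of \eqref{eq:Lamperti} gives
\be\label{eq:delta}
\delta=\begin{cases}\alpha,&\alpha<\beta,\\ \pi^{-1}\arg(\rho+e^{i\pi\alpha}),&\alpha=\beta,\\0,&\alpha>\beta.\end{cases}
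\ee

\begin{theorem}[Phase transition]\label{thm:local}
For every fixed integer $k\ge1$ there is $\mathcal C_k\in(0,\infty)$, depending on $\alpha,\beta,\lambda,\mu$, such that as $t\to\infty$
\[
\P\{L(t)=k\}\sim\begin{cases}
\mathcal C_k\,t^{-\alpha},&\alpha+\beta+\delta<2,\\
\mathcal C_k\,t^{-\alpha}\log t,&\alpha+\beta+\delta=2,\\
\mathcal C_k\,t^{-(2-\beta-\delta)},&\alpha+\beta+\delta>2.
\end{cases}
\]
In the first two cases $\mathcal C_k$ does not depend on $k$. In the first case
\be\label{eq:const}
\lambda^\alpha\mathcal C_k=\frac1{\Gamma(1-\alpha)}-\frac1{\Gamma(\alpha)\Gamma(1-2\alpha)}\int_0^1\frac{\P\{(1-z)\Xi\le1\}}{z^{2\alpha}(1-z)^{1-\alpha}}\,dz .
\ee
\end{theorem}

In the other two cases the proof expresses $\mathcal C_k$ through integrals that we do not evaluate.

For $\alpha>\beta$ only the first case occurs, and for $\alpha<\beta$ the transition is on the line $2\alpha+\beta=2$. For $\alpha=\beta$, equation \eqref{eq:delta} reads $\rho=\sin(\pi(\alpha-\delta))/\sin(\pi\delta)$, and $\delta$ decreases from $\alpha$ to $0$ as $\rho$ runs through $(0,\infty)$. Hence only the first case occurs if $\alpha\le2/3$. If $\alpha>2/3$, the three cases are $\rho>\rho_c$, $\rho=\rho_c$ and $\rho<\rho_c$, where
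\[
\rho_c=-\frac{\sin3\pi\alpha}{\sin2\pi\alpha}.
\]
This critical load increases from $0$ to $3/2$ as $\alpha$ runs through $(2/3,1)$, and equals $1$ at $\alpha=4/5$.

\begin{remark}
For $\alpha=1/2$ the first case always applies and the second term of \eqref{eq:const} vanishes. Thus $\P\{L(t)=k\}\sim(\pi\lambda t)^{-1/2}$ for every $k\ge1$, whatever $\beta$ and $\mu$ are. \qed
\end{remark}

Replacing $t$ by $\lambda t$ and $\mu$ by $\mu/\lambda$, we assume in all proofs that $\lambda=1$. The letter $C$ denotes finite constants that may depend on the fixed parameters and may change from line to line.

\section{The queue length at a fixed time}\label{sec:exact}

We use Spitzer's identity \cite{Spitzer} in the following form. Let $(Z_n)$ be a real random walk with $Z_0=0$ and $\bar Z_n=\max_{0\le j\le n}Z_j$. For $0\le z<1$ and $\theta,\zeta\ge0$,
\be\label{eq:Spitzer}
\sum_{n\ge0}z^n\,\E e^{-\theta\bar Z_n-\zeta(\bar Z_n-Z_n)}=\exp\Big\{\sum_{j\ge1}\frac{z^j}j\,\E e^{-\theta Z_j^+-\zeta Z_j^-}\Big\}.
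\ee

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\phi(s)=(1+s^\alpha)^{-1}$. For $s>0$ and $\theta,\zeta\ge0$ put
\[
\Phi(s,\theta,\zeta)=\sum_{n\ge1}\E e^{-sA_n-\theta M_n-\zeta U_n},\qquad\text{so that}\quad\Phi(s,0,0)=s^{-\alpha}.
\]
The random walk $Z_n=A_{n+1}-A_1-S_n$ is independent of $A_1$, and
\[
M_n=A_1+\bar Z_{n-1},\qquad U_n=\bar Z_{n-1}-Z_{n-1}.
\]
Tilt the law of each inter-arrival time by $e^{-sx}/\phi(s)$ and apply \eqref{eq:Spitzer} with $z=\phi(s)$. This gives
\[
\Phi(s,\theta,\zeta)=\phi(s+\theta)\exp\Big\{\sum_{j\ge1}\frac1j\,\E e^{-sA_j-\theta(S_j-A_j)^--\zeta(S_j-A_j)^+}\Big\}.
\]
The Mittag-Leffler law enters through the identity
\be\label{eq:key}
\frac1j\,\P\{A_j\in dy\}=\frac\alpha y\,p_j(y)\,dy,\qquad j\ge1 .
\ee
Indeed, $y\,\P\{A_j\in dy\}$ has Laplace transform $-(\phi^j)'(s)=\alpha js^{\alpha-1}(1+s^\alpha)^{-j-1}$, which by \eqref{eq:basic} is that of $\alpha jp_j$. Summing \eqref{eq:key} over $j$, we get
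\be\label{eq:Phi}
\Phi(s,\theta,\zeta)=\phi(s+\theta)\exp\Big\{\alpha\int_0^\infty e^{-sy}\,\E\big[e^{-\theta\xi(y)^--\zeta\xi(y)^+};N(y)\ge1\big]\frac{dy}y\Big\}.
\ee
The prefactor accounts for the missing event $\{N(y)=0\}$, on which $\xi(y)=-y$. More precisely,
\[
\log\frac{\phi(s+\theta)}{\phi(s)}=-\alpha\int_0^\infty e^{-sy}(1-e^{-\theta y})p_0(y)\,\frac{dy}y,
\]
since both sides vanish at $\theta=0$ and have the same $\theta$-derivative by \eqref{eq:basic}. Dividing \eqref{eq:Phi} by its value at $\theta=\zeta=0$ therefore gives
\begin{align}
s^\alpha\Phi(s,\theta,\zeta)&=\exp\Big\{-\alpha\int_0^\infty e^{-sy}\,\E\big[1-e^{-\theta\xi(y)^--\zeta\xi(y)^+}\big]\frac{dy}y\Big\}\notag\\
&=\E e^{-\theta M(\gamma_\alpha/s)-\zeta U(\gamma_\alpha/s)}.\label{eq:gamma}
\end{align}
The last step is Campbell's formula for the Poisson process \eqref{eq:PPP}, marked with the independent processes $W_i$. The density of $\gamma_\alpha/s$ is $s^\alpha e^{-sa}u(a)$. By uniqueness of Laplace transforms,
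\be\label{eq:measure}
\sum_{n\ge1}\P\{A_n\in da,M_n\in dm,U_n\in dw\}=u(a)\,da\,\P\{M(a)\in dm,U(a)\in dw\}.
\ee
Together with Lemma \ref{lem:stacks}, this proves \eqref{eq:Palm}.

Customers leave in order, so $L(t)>k$ if and only if there is $n\ge1$ with $N(t)=n+k$ and $D_n>t$. There is at most one such $n$. The pair $(A_n,D_n)$ is independent of the inter-arrival times after $A_n$. Hence
\[
\P\{L(t)>k\}=\sum_{n\ge1}\E\big[p_k(t-A_n);A_n\le t<D_n\big],
\]
and \eqref{eq:exact} follows from \eqref{eq:Palm}.
\end{proof}

\section{The limit law and the empty queue}\label{sec:limit}

\subsection{Limit theorems}
We start with estimates for a single piece of the stick.

\begin{lemma}\label{lem:W}
There are $C,\e>0$ such that the following hold.
\begin{enumerate}
\item $\E[1-e^{-\zeta W(y)}]\le Cy^\alpha\zeta^\beta$ for all $y,\zeta>0$.
\item For all $y>0$, $\P\{W(y)\in dw\}\le Cw^{-1}dw$ on $(0,\infty)$.
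\item $W(y)/y\Rightarrow r$ in $[0,\infty]$ as $y\to\infty$.
\item $|\alpha\P\{\xi(y)\le0\}-\delta|\le Cy^{-\e}$ for all $y\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a compound Poisson process of rate $1$ with standard exponential jumps, so that $K(x)$ has mean $x$ and variance $2x$. For $n\ge1$, Laplace transforms show that $S_n$ has the law of $\mu^{-1}\sigma'_\beta\gamma_n^{1/\beta}$. Therefore, with all three ingredients independent,
\[
W(y)\stackrel d=\mu^{-1}\sigma'_\beta\,K(y^\alpha Y_\alpha)^{1/\beta}.
\]
The left side of (1) is thus at most $(\zeta/\mu)^\beta y^\alpha\E Y_\alpha$. The variable $\log\sigma'_\beta$ has a bounded density, because its characteristic function $\Gamma(1-i\theta/\beta)/\Gamma(1-i\theta)$ is integrable. Conditioning on $K$ and $Y_\alpha$ gives (2).

Let $W^*(y)=\mu^{-1}\sigma'_\beta(y^\alpha Y_\alpha)^{1/\beta}$. The same conditioning and the inequality $\min\{1,|\log x|\}\le2|x-1|$ give
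\[
\sup_{z>0}\big|\P\{W(y)\le z\}-\P\{W^*(y)\le z\}\big|\le C\,\E\Big|\frac{K(y^\alpha Y_\alpha)}{y^\alpha Y_\alpha}-1\Big|\le Cy^{-\alpha/2}\,\E Y_\alpha^{-1/2}.
\]
The last expectation is finite because $Y_\alpha$ has a bounded density. If $\alpha=\beta$, then $W^*(y)/y$ has the law of $r$. Otherwise $W^*(y)/y=y^{\alpha/\beta-1}W^*(1)$, where $W^*(1)$ has finite moments of small positive and negative order, and Markov's inequality applies. In both cases (3) and (4) follow.
\end{proof}

\begin{lemma}\label{lem:Sigma}
As $a\to\infty$, $1+\Sigma(a)/a\Rightarrow\Xi$ in $[1,\infty]$. If $\alpha\le\beta$, then $\Xi<\infty$ almost surely and $M(a)/a\Rightarrow\mathcal M:=\sum_iP_i(1-r_i)^+$.
\end{lemma}

\begin{proof}
If $\alpha>\beta$, use $\Sigma(a)\ge W_1(aP_1)-a$ and Lemma \ref{lem:W}(3).

Let $\alpha\le\beta$ and $\mathcal U=\sum_iP_i(r_i-1)^+$. Since $\E\log(1+r)<\infty$, \eqref{eq:CR} shows that $\E(1+z\,\mathcal U)^{-\alpha}\to1$ as $z\downarrow0$. So $\mathcal U$ is almost surely finite. By Lemma \ref{lem:W}(3), the first $n$ terms of $(M(a),U(a))/a$ converge jointly in distribution to those of $(\mathcal M,\mathcal U)$. The remaining terms contribute at most $\sum_{i>n}P_i$ to the first coordinate. They contribute at most $\Delta_n=a^{-1}\sum_{i>n}W_i(aP_i)$ to the second, and by Lemma \ref{lem:W}(1),
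\[
\E[1-e^{-\Delta_n}]\le Ca^{\alpha-\beta}\sum_{i>n}\E P_i^\alpha\le C2^{-n},\qquad a\ge1 .
\]
Hence $(M(a),U(a))/a\Rightarrow(\mathcal M,\mathcal U)$. Almost surely some $r_i$ is less than $1$, so $\mathcal M>0$. By \eqref{eq:DL} and the independence of $R$,
\[
\Sigma(a)/a\Rightarrow\mathcal U+(1/B'_\beta-1)\mathcal M=\Xi-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $n_t=\min\{n:D_n>t\}$ and $H_t=A_{n_t}$. For $z>0$, we have $H_t\le zt$ exactly when somebody has arrived by time $zt$ and the last such customer leaves after $t$. By \eqref{eq:Palm},
\begin{align*}
\P\{H_t\le zt\}&=\int_0^{zt}u(a)p_0(zt-a)\,\P\{a+\Sigma(a)>t\}\,da\\
&=\int_0^1\frac{x^{\alpha-1}}{\Gamma(\alpha)}(zt)^\alpha p_0\big(zt(1-x)\big)\,\P\Big\{1+\frac{\Sigma(ztx)}{ztx}>\frac1{zx}\Big\}\,dx .
\end{align*}
By Lemma \ref{lem:Sigma}, the last probability tends to $\P\{zx\,\Xi>1\}$ for all but countably many $x$. By \eqref{eq:pk}, the factor in front of it tends to the density of $B_\alpha$ and is bounded by a multiple of that density. So $\P\{H_t\le zt\}\to\P\{zB_\alpha\Xi>1\}$ for every $z>0$, and $H_t/t\Rightarrow1/(B_\alpha\Xi)$. Since $L(t)=0$ if and only if $H_t>t$, the choice $z=1$ gives the limit $\pi_0$.

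The event $\{n_t=n\}$ is determined by $A_1,\dots,A_n$ and $N_d$. The arrivals after $H_t$ therefore form a copy $N'$ of $N$ that is independent of $H_t$, and
\[
L(t)=\one\{H_t\le t\}+N'\big((t-H_t)^+\big).
\]
The last term is Poisson with random mean $[(t-H_t)^+]^\alpha Y_\alpha$, which gives \eqref{eq:limit}. Moments converge because $L(t)\le N(t)$, and every moment of $t^{-\alpha}N(t)$ is bounded for $t\ge1$.
\end{proof}

\subsection{The empty queue and the mean}

\begin{proof}[Proof of Corollary \ref{cor:empty}]
The cases $\alpha\ne\beta$ are immediate, so let $\alpha=\beta$. Given $\Xi$, the variable $B_\alpha\Xi$ has density $\pi^{-1}\sin(\pi\alpha)\,x^{\alpha-1}(\Xi-x)^{-\alpha}$ at $x\in(0,1)$. Hence $\pi_0>0$. To obtain \eqref{eq:pi0}, condition on $B'_\beta=b$ and apply \eqref{eq:CR} with
\[
1+g_i=\frac{r_i+(1-r_i)^+/b-x}{1-x}\ge1 .
\]
If $L(t)=0$, the last arrival in $[0,t]$ is no later than the last event of $N_d$ in $[0,t]$, where a missing event is placed at $0$. Divided by $t$, these times converge to independent copies of $B_\alpha$. So $\pi_0\le1/2$.

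For \eqref{eq:singular}, let $\e=1-\alpha$. Write $1/B_\alpha=1+\gamma_\e/\gamma_\alpha$ and $1/B'_\beta=1+\gamma'_\e/\gamma'_\alpha$ with four independent Gamma variables, and put $G_\pm=\gamma_\alpha\sum_iP_i(r_i-1)^\pm$. Then
\be\label{eq:G}
\pi_0=\P\big\{(G_++\gamma'_\e G_-/\gamma'_\alpha)^\e\le(\gamma_\e)^\e\big\}.
\ee
As $\e\downarrow0$, both $(\gamma_\e)^\e$ and $(\gamma'_\e)^\e$ converge in distribution to the uniform law on $(0,1)$. The density \eqref{eq:Lamperti} is at most $\e\alpha^{-1}(y-1)^{-2}$, so $r\to\rho$ in probability. By \eqref{eq:CR}, $G_-\Rightarrow(1-\rho)\gamma_1$, and thus $(G_-/\gamma'_\alpha)^\e\to1$ in probability. For $x\in(0,1)$ and an independent $\gamma_1$, \eqref{eq:CR} and \eqref{eq:Lamperti} give
\begin{align*}
\P\{(G_+/\gamma_1)^\e\le x\}&=\E e^{-x^{-1/\e}G_+}\\
&=\exp\Big\{-\frac{\sin\pi\e}{\pi\e}\int_{1/\rho}^\infty\frac{\e\log\big(1+x^{-1/\e}((\rho y)^{1/\alpha}-1)\big)}{y^2-2y\cos\pi\e+1}\,dy\Big\}.
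\end{align*}
The numerator tends to $\log(1/x)$ and is at most $\log(\rho y/x)$ when $\e\le1/2$. The denominator decreases to $(y-1)^2$. By dominated convergence the limit is $x^{\rho/(1-\rho)}$. Since $\gamma_1^\e\to1$, this is also the limiting distribution function of $G_+^\e$.

The variables $G_+$, $\gamma_\e$ and $\gamma'_\e$ are independent. Also, the $\e$-th power of a sum of two positive numbers is within a factor $2^\e$ of the $\e$-th power of their maximum. So \eqref{eq:G} converges to
\[
\int_0^1x^{\rho/(1-\rho)}\cdot x\,dx=\frac{1-\rho}{2-\rho}.\qedhere
\]
\end{proof}

\begin{example}[The mean queue length]
By \eqref{eq:Palm}, $\E L(t)=\int_0^tu(a)\P\{a+\Sigma(a)>t\}\,da$. Lemma \ref{lem:Sigma} then gives
\[
\frac{\E L(t)}{\E N(t)}\longrightarrow\int_0^1\alpha x^{\alpha-1}\P\{x\,\Xi>1\}\,dx=1-\E\,\Xi^{-\alpha}>0 .
\]
For $\alpha<\beta$ the limit is $1-\Gamma(\alpha+\beta)/(\Gamma(\beta)\Gamma(1+\alpha))$, which does not depend on $\lambda$ or $\mu$.
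\end{example}

\begin{remark}
In the ordinary queue, where the server rests when the system is empty (Model 5 of \cite{AC}), Lindley's recursion gives $D_n-A_n=U_n+\eta_n$. The proofs above then give Theorem \ref{thm:exact} with $R(M(a))$ replaced by an independent service time, and Theorem \ref{thm:limit} with $B'_\beta$ replaced by $1$. The term containing $G_-$ disappears from \eqref{eq:G}, and the limit in \eqref{eq:singular} becomes $1-\rho$. The factor $1/(2-\rho)$ is thus due to restlessness. \qed
\end{remark}

\section{State probabilities and the critical load}\label{sec:local}

Fix $k\ge1$ and set
\[
f(a,h)=u(a)\,\P\{\Sigma(a)\le h\},\qquad q_k=p_k-p_{k-1},\qquad\kappa=\beta+\delta-1 .
\]
Note that $\kappa<\delta\le\alpha$. The three cases of Theorem \ref{thm:local} are $\kappa<1-\alpha$, $\kappa=1-\alpha$ and $\kappa>1-\alpha$. Subtract \eqref{eq:exact} from $\P\{N(t)>k\}=\int_0^tu(a)p_k(t-a)\,da$ and take differences in $k$. We find
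\be\label{eq:state}
\P\{L(t)=k\}=p_k(t)+\int_0^tq_k(h)f(t-h,h)\,dh .
\ee
Lemma \ref{lem:Sigma} describes $f(a,h)$ when $h$ is comparable to $a$. We now study the range $h=o(a)$.

\subsection{A factorisation}
Define measures on $[0,\infty)^2$ by
\begin{align*}
\ell_+(dy,dw)&=\alpha y^{-1}dy\;\P\{\xi(y)\in dw,\ \xi(y)>0\},\\
\ell_-(dy,dm)&=\alpha y^{-1}dy\;\P\{-\xi(y)\in dm,\ \xi(y)\le0,\ N(y)\ge1\}.
\end{align*}
They are finite on each strip $\{y\le a\}$, since $\P\{N(y)\ge1\}\le Cy^\alpha$. Let $\nu_+=\sum_{n\ge0}\ell_+^{*n}/n!$, and let $\nu_-$ be the convolution of $\sum_{n\ge0}\ell_-^{*n}/n!$ with the law of $(A_1,A_1)$. Their Laplace transforms are
\begin{align*}
\widetilde\nu_+(s,\zeta)&=\exp\Big\{\alpha\int_0^\infty e^{-sy}\,\E\big[e^{-\zeta\xi(y)};\xi(y)>0\big]\frac{dy}y\Big\},\\
\widetilde\nu_-(s,\theta)&=\phi(s+\theta)\exp\Big\{\alpha\int_0^\infty e^{-sy}\,\E\big[e^{\theta\xi(y)};\xi(y)\le0,N(y)\ge1\big]\frac{dy}y\Big\}.
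\end{align*}
By \eqref{eq:Phi}, $\Phi(s,\theta,\zeta)=\widetilde\nu_-(s,\theta)\widetilde\nu_+(s,\zeta)$. So the measure \eqref{eq:measure} is the image of $\nu_-(dx,dm)\,\nu_+(dx',dw)$ under the map $(x,m,x',w)\mapsto(x+x',m,w)$. The measure $\nu_-$ is carried by $\{0<m\le x\}$.

We next turn this into a formula valid at each fixed $a$. After removal of the first piece, the rest of the stick has length $a\omega_1$, with density $\alpha x^{\alpha-1}a^{-\alpha}$ on $(0,a)$, and it is broken by the same rule. Since $u(a)\,\alpha x^{\alpha-1}a^{-\alpha}=\alpha u(x)/a$, we obtain
\be\label{eq:first}
f(a,h)=\frac\alpha a\iint_{x+x'<a}\E\,\Psi_h(m+\xi^-,w+\xi^+)\,\nu_-(dx,dm)\,\nu_+(dx',dw),
\ee
where $\xi$ stands for $\xi(a-x-x')$. Put
\[
V_\pm(h)=\nu_\pm\big([0,\infty)\times[0,h]\big),\qquad \mathcal V(h)=\int_{[0,h]}J(h-w)\,V_+(dw).
\]
As $\nu_+$ has a unit atom at the origin, $\mathcal V(h)\ge J(h)>0$ for $h>0$.

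\begin{lemma}\label{lem:V}
There are constants $c_0,c_1,c_2\in(0,\infty)$ such that the following hold.
\begin{enumerate}
\item $\widetilde\nu_+(s,0)\sim c_0s^{\delta-\alpha}$ and $\widetilde\nu_-(s,0)\sim c_0^{-1}s^{-\delta}$ as $s\downarrow0$.
\item $V_+(h)\le Ch^{\alpha-\delta}$ for $h\ge1$, and $V_-(m)\le Cm^\delta$ for $m>0$.
\item If $\alpha\le\beta$, then $\widetilde\nu_+(0,1/h)\sim c_1h^{\alpha-\delta}$ and $\mathcal V(h)\sim c_2h^{\alpha-\kappa}$ as $h\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Frullani's integral,
\[
\log\frac{\widetilde\nu_+(s,0)}{(1+1/s)^{\alpha-\delta}}=\int_0^\infty e^{-sy}\big[\alpha\P\{\xi(y)>0\}-(\alpha-\delta)(1-e^{-y})\big]\frac{dy}y .
\]
The bracket is $O(y^\alpha)$ at $0$, and $O(y^{-\e})$ at infinity by Lemma \ref{lem:W}(4). So the integral has a finite limit as $s\downarrow0$. The second claim follows from $\widetilde\nu_-(s,0)\widetilde\nu_+(s,0)=s^{-\alpha}$.

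(2) Apply Lemma \ref{lem:W}(2) on the event $\{W(y)>y/2\}$. For all $y,\zeta>0$ this gives
\be\label{eq:conc}
\E e^{-\zeta|\xi(y)|}\le e^{-\zeta y/2}+\frac C{\zeta y}\le\frac C{\zeta y}.
\ee
Now
\be\label{eq:ratio}
\log\frac{\widetilde\nu_+(0,\zeta)}{\widetilde\nu_+(\zeta,0)}=\alpha\int_0^\infty\E\big[e^{-\zeta|\xi(y)|}-e^{-\zeta y};\xi(y)>0\big]\frac{dy}y .
\ee
The same formula holds for $\nu_-$, with the event $\{\xi(y)\le0,N(y)\ge1\}$. In both, the expectation is at most $\min\{\zeta y,C/(\zeta y)\}$. Hence for all $h>0$,
\[
V_\pm(h)\le e\,\widetilde\nu_\pm(0,1/h)\le C\,\widetilde\nu_\pm(1/h,0).
\]
For arguments at least $1$ we conclude by (1). For $m\le1$ we use $\widetilde\nu_+\ge1$, which gives $\widetilde\nu_-(1/m,0)\le m^\alpha\le m^\delta$.

(3) Substitute $y=z/\zeta$ in \eqref{eq:ratio}. By Lemma \ref{lem:W}(3) and $\P\{r=1\}=0$, the expectation tends to $\E[e^{-z(r-1)}-e^{-z};r>1]$ as $\zeta\downarrow0$. Its absolute value is at most $C/z$ by \eqref{eq:conc}. For $\zeta\le1$ it is also at most
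\[
z+\E[1-e^{-\zeta W(y)}]\le z+Cz^\alpha\zeta^{\beta-\alpha}\le z+Cz^\alpha .
\]
By dominated convergence \eqref{eq:ratio} has a finite limit, and the first claim follows from (1). Finally,
\[
\int_0^\infty e^{-\zeta h}\,\mathcal V(dh)=\widetilde\nu_+(0,\zeta)\frac{\zeta^{\beta-1}}{\mu^\beta+\zeta^\beta}\sim c_1\mu^{-\beta}\zeta^{\kappa-\alpha},\qquad\zeta\downarrow0,
\]
and Karamata's Tauberian theorem \cite[XIII.5]{Feller} gives the second claim.
\end{proof}

\subsection{Short sojourn times}

\begin{lemma}\label{lem:upper}
Let $\kappa'\in(0,\alpha]$ with $\kappa'\ge\kappa$. Then for all $a,h>0$,
\[
f(a,h)\le C\,a^{\kappa'-1}(1+h)^{\alpha-\kappa'} .
\]
\end{lemma}

\begin{proof}
By monotonicity in $h$ we may assume $h\ge1$. If $h\ge a$, the bound $f(a,h)\le u(a)$ suffices, so let $h<a$. By \eqref{eq:Psi}, the integrand in \eqref{eq:first} is at most $C\,\one\{w\le h\}\min\{1,(h/m)^{1-\beta}\}$. Only $m\le a$ contributes. Splitting the range of $m$ dyadically and using Lemma \ref{lem:V}(2), we get
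\begin{align*}
f(a,h)&\le\frac CaV_+(h)\sum_{j\ge0:\,2^jh\le2a}2^{-j(1-\beta)}V_-(2^jh)\\
&\le\frac{Ch^\alpha}a\sum_{j\ge0:\,2^jh\le2a}2^{j\kappa}\le\frac{Ch^\alpha}a\Big(\frac ah\Big)^{\kappa'}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:sharp}
Suppose $\kappa>0$. There is $c_*\in(0,\infty)$ such that
\[
f(a,h)\sim c_*\,a^{\kappa-1}\,\mathcal V(h)
\]
along every sequence of pairs $(a,h)$ with $a\to\infty$, $h/a\to0$ and $h$ bounded away from $0$.
\end{lemma}

\begin{proof}
Here $\delta>0$, so $\alpha\le\beta$. We normalise the two measures in \eqref{eq:first} separately.

\emph{Step 1.} Consider the probability measure
\[
\Pi_h(dx',dw)=J(h-w)\,\nu_+(dx',dw)/\mathcal V(h).
\]
We claim that $x'/a\to0$ in $\Pi_h$-probability. By the formula for $\widetilde\nu_+$, the inequality $1-e^{-x}\le x$ and \eqref{eq:conc},
\begin{align*}
\int(1-e^{-x'/a})\,d\Pi_h&\le\frac{eJ(h)}{\mathcal V(h)}\big[\widetilde\nu_+(0,1/h)-\widetilde\nu_+(1/a,1/h)\big]\\
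&\le\frac{eJ(h)\,\widetilde\nu_+(0,1/h)}{\mathcal V(h)}\int_0^\infty(1-e^{-zh/a})\min\Big\{1,\frac Cz\Big\}\frac{dz}z .
\end{align*}
The prefactor is bounded by Lemma \ref{lem:V}(3), and the integral tends to $0$ with $h/a$. This proves the claim.

\emph{Step 2.} Let $\nu^a$ be the image of $a^{-\delta}\nu_-$ under $(x,m)\mapsto(x/a,m/a)$. By \eqref{eq:gamma} with $\zeta=0$, we have $\widetilde\nu_-(s,\theta)=\widetilde\nu_-(s,0)\,\E e^{-\theta M(\gamma_\alpha/s)}$. Lemmas \ref{lem:V}(1) and \ref{lem:Sigma} then show that
\[
\int e^{-sx-\theta m}\,d\nu^a\longrightarrow c_0^{-1}s^{-\delta}\,\E e^{-\theta\gamma_\alpha\mathcal M/s},\qquad s>0,\ \theta\ge0 .
\]
By the continuity theorem, the finite measures $e^{-x}\nu^a$ converge weakly. Write the limit as $e^{-x}\nu^\infty$. Taking $\theta=0$ shows that the $x$-marginal of $\nu^\infty$ is a positive multiple of $x^{\delta-1}dx$.

By Lemma \ref{lem:V}(2), $\nu^a\{m\le z\}\le Cz^\delta$ for all $a,z>0$. Hence $\nu^\infty\{m=0\}=0$. Since $\kappa>0$, a dyadic sum also gives $\int_{\{m\le z\}}v(m)\,d\nu^a\le Cz^\kappa$. Consequently
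\[
\Lambda_a:=v(m)\one\{x\le1\}\,\nu^a\quad\text{converges weakly to}\quad\Lambda:=v(m)\one\{x\le1\}\,\nu^\infty .
\]
The limit is finite, non-zero and carried by $\{x<1,\ m>0\}$.

\emph{Step 3.} Since $v(am)=a^{\beta-1}v(m)$, equation \eqref{eq:first} can be written as
\be\label{eq:norm}
\frac{f(a,h)}{a^{\kappa-1}\mathcal V(h)}=\alpha\iint_{x+x'/a<1}\frac{\E\,\Psi_h(am+\xi^-,w+\xi^+)}{v(am)J(h-w)}\,\Lambda_a(dx,dm)\,\Pi_h(dx',dw),
\ee
where now $\xi=\xi(a-ax-x')$. By \eqref{eq:Psi}, the integrand lies between
\[
\E\Big[\Big(1+\frac{\xi^-+h}{am}\Big)^{\beta-1};\xi\le0\Big]\qquad\text{and}\qquad
\E\Big[\Big(1+\frac{\xi^-}{am}\Big)^{\beta-1};\xi\le h\Big].
\]
These bounds lie in $[0,1]$ and do not involve $w$. Suppose that $x'/a\to0$ and $(x,m)\to(x_0,m_0)$, with $x_0<1$ and $m_0>0$. By Lemma \ref{lem:W}(3), $\xi/a\Rightarrow(1-x_0)(r-1)$, which has no atom at $0$. As $h/a\to0$, both bounds tend to
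\[
\chi(x_0,m_0)=\E\Big[\Big(1+\frac{(1-x_0)(1-r)}{m_0}\Big)^{\beta-1};r<1\Big]>0 .
\]
Normalise $\Lambda_a$ and apply Skorokhod's representation theorem to $(x,m,x'/a)$, using Steps 1 and 2. By bounded convergence, \eqref{eq:norm} tends to $c_*=\alpha\int\chi\,d\Lambda\in(0,\infty)$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:local}}

\begin{proof}
Let $b_\alpha=-1/\Gamma(1-2\alpha)$. By \eqref{eq:pk},
\[
t^\alpha p_k(t)\to\frac1{\Gamma(1-\alpha)},\qquad h^{2\alpha}q_k(h)\to b_\alpha,\qquad|q_k(h)|\le C(1+h)^{-2\alpha}.
\]
Fix $\e\in(0,1/2]$. The substitution $h=zt$, Lemma \ref{lem:Sigma} and dominated convergence give
\be\label{eq:macro}
t^\alpha\int_{\e t}^tq_k(h)f(t-h,h)\,dh\longrightarrow\frac{b_\alpha}{\Gamma(\alpha)}\int_\e^1\frac{\P\{(1-z)\Xi\le1\}}{z^{2\alpha}(1-z)^{1-\alpha}}\,dz .
\ee
It remains to treat the range $h\le\e t$ in \eqref{eq:state}.

\emph{The case $\kappa<1-\alpha$.} Choose $\kappa'$ with $\kappa^+<\kappa'<\min\{\alpha,1-\alpha\}$. By Lemma \ref{lem:upper},
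\[
t^\alpha\int_0^{\e t}|q_k(h)|f(t-h,h)\,dh\le Ct^{\alpha+\kappa'-1}\int_0^{\e t}h^{-\alpha-\kappa'}dh\le C\e^{1-\alpha-\kappa'} .
\]
Passing to the limit in the same lemma gives $\P\{(1-z)\Xi\le1\}\le Cz^{\alpha-\kappa'}$, so the integral in \eqref{eq:const} is finite. Letting $\e\downarrow0$ shows that $t^\alpha\P\{L(t)=k\}$ tends to the right side of \eqref{eq:const}.

If $\alpha\ge1/2$, this limit is positive because $b_\alpha\ge0$. If $\alpha<1/2$, then $\int_0^1z^{-2\alpha}(1-z)^{\alpha-1}dz=\Gamma(1-2\alpha)\Gamma(\alpha)/\Gamma(1-\alpha)$, and the limit equals
\[
\frac1{\Gamma(\alpha)\Gamma(1-2\alpha)}\int_0^1\frac{\P\{(1-z)\Xi>1\}}{z^{2\alpha}(1-z)^{1-\alpha}}\,dz .
\]
This is positive because $\Xi>1$.

In the two remaining cases $\alpha>\kappa\ge1-\alpha>0$. Thus $\alpha>1/2$ and $b_\alpha>0$, and Lemmas \ref{lem:V}(3) and \ref{lem:sharp} apply.

\emph{The case $\kappa=1-\alpha$.} Fix $h_0\ge1$. By Lemma \ref{lem:upper} with $\kappa'=\kappa$ and by \eqref{eq:macro}, the ranges $[0,h_0]$ and $[\e t,t]$ contribute $O(t^{-\alpha})$ to \eqref{eq:state}. So does $p_k(t)$. By Lemmas \ref{lem:V}(3) and \ref{lem:sharp},
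\[
t^\alpha h\,q_k(h)f(t-h,h)\longrightarrow b_\alpha c_*c_2\qquad\text{whenever }h\to\infty\text{ and }h/t\to0 .
\]
The left side is therefore as close to its limit as we wish, uniformly over $h_0\le h\le\e t$, once $h_0$ is large and $\e$ is small. Integrating against $dh/h$ gives
\[
\P\{L(t)=k\}\sim b_\alpha c_*c_2\,t^{-\alpha}\log t ,
\]
and this constant does not depend on $k$.

\emph{The case $\kappa>1-\alpha$.} The term $p_k(t)$ and the range $[t/2,t]$ contribute $O(t^{-\alpha})=o(t^{\kappa-1})$. On $[0,t/2]$, Lemma \ref{lem:upper} with $\kappa'=\kappa$ bounds $t^{1-\kappa}|q_k(h)|f(t-h,h)$ by the integrable function $C(1+h)^{-\alpha-\kappa}$. By Lemma \ref{lem:sharp} and dominated convergence,
\[
t^{1-\kappa}\,\P\{L(t)=k\}\longrightarrow c_*\int_0^\infty q_k(h)\mathcal V(h)\,dh,
\]
and the integral converges absolutely. Since $q_k$ changes sign, we must check that the integral is positive.

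The function $q_k$ is integrable, and by \eqref{eq:basic} its Laplace transform is $-s^{2\alpha-1}(1+s^\alpha)^{-k-1}$. This vanishes as $s\downarrow0$, so $\int_0^\infty q_k=0$. Hence
\[
\bar q_k(h):=\int_h^\infty q_k(x)\,dx=-\int_0^hq_k(x)\,dx
\]
has Laplace transform $s^{2\alpha-2}(1+s^\alpha)^{-k-1}$. It is therefore almost everywhere equal to the convolution of $h^{1-2\alpha}/\Gamma(2-2\alpha)$ with the law of $A_{k+1}$, which is strictly positive. The function $\mathcal V$ is absolutely continuous, non-decreasing and non-constant, with $\mathcal V(0)=0$. By Fubini's theorem,
\[
\int_0^\infty q_k(h)\mathcal V(h)\,dh=\int_0^\infty\bar q_k(h)\,\mathcal V(dh)>0 .
\]
Since $1-\kappa=2-\beta-\delta$, the proof is complete.
\end{proof}

\appendix

\section{Inductive proof of Lemma \ref{lem:stacks}}\label{sec:A}

\begin{proof}
Realise $R$ by a renewal sequence $T_j=\eta'_1+\dots+\eta'_j$, independent of $N$ and $(\eta_i)$. Thus $m+R(m)=\min\{T_j:T_j>m\}$.

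We build a service clock one gap at a time. The gap that follows the departure of customer $n$ is $\eta_n$. The gap that follows time $0$, or an event that finds the queue empty, is the first $\eta'_j$ not used before. At each step, the choice of variable is determined by the arrival times and the variables already used, and the chosen variable is independent of these. Given the arrivals, the gaps are therefore i.i.d.\ with the service law. So this clock and $N$ have the joint distribution of $N_d$ and $N$.

We show by induction that, for this clock,
\be\label{eq:Dn}
D_n=S_{n-1}+M_n+R(M_n).
\ee
Up to the first departure the events are $T_1,T_2,\dots$, so $D_1=A_1+R(A_1)$. This is \eqref{eq:Dn} for $n=1$.

Suppose that $D_n=S_{n-1}+T_j$, where $j$ is the number of primed variables used up to time $D_n$, and that $T_j$ is the first term exceeding $M_n$. Up to and including the next departure, the subsequent events are
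\[
S_n+T_j,\quad S_n+T_{j+1},\quad S_n+T_{j+2},\quad\dots
\]
Customer $n+1$ leaves at the first of these that exceeds $A_{n+1}$. Hence $D_{n+1}=S_n+T_{j'}$, where $j'$ is the least index $j'\ge j$ with $T_{j'}>A_{n+1}-S_n$. This $T_{j'}$ is the first term exceeding $\max\{M_n,A_{n+1}-S_n\}=M_{n+1}$, and $j'$ primed variables have now been used. This completes the induction. Subtracting $A_n$ from \eqref{eq:Dn} gives $D_n-A_n=U_n+R(M_n)$.
\end{proof}

\end{document}
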